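# The Price of Constraints in Three-Timescale Constrained Actor-Critic: An Exact Stationarity–Violation Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time analyses of the three-timescale Constrained Actor-Critic (C-AC) and Constrained Natural Actor-Critic (C-NAC) algorithms bound the policy gradient of the Lagrangian, but leave feasibility out of the criterion. We determine the cost of including it. Let $\mathsf S_T$ be the average squared gradient over $T$ steps, and let $\mathsf V_T$ be the cumulative constraint violation, excusing steps at which the multiplier is at its cap. On strictly feasible two-state problems with no approximation error, we prove that their worst-case values satisfy $\mathsf S_T^2(1+\mathsf V_T)=\Omega(1)$. For C-AC, the step sizes may be non-monotone and may depend on the horizon, provided they are small and keep the usual timescale order. We also prove a matching upper bound.

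Consequently, stationarity error $\epsilon$ with average violation $\zeta=\epsilon^r$ takes $\Theta(\epsilon^{-2}\zeta^{-1})$ samples. In particular, the known exponent $2.5$ cannot be improved once the squared average violation must also be at most $\epsilon$. The step sizes originally used to obtain that exponent incur linear cumulative violation.

## 1 Introduction

A constrained Markov decision process (C-MDP) asks for a policy of small long-run cost whose other long-run costs stay below given thresholds. Constrained actor-critic algorithms approach this problem through a Lagrangian. A fast critic estimates values, a slower actor follows the policy gradient, and a still slower multiplier integrates the observed violation.

Panda and Bhatnagar (2024) showed that C-AC and C-NAC reach $\mathbb E\|\nabla_\theta L\|^2\le\epsilon$, up to approximation error, in $\tilde O(\epsilon^{-2.5})$ samples. This matched the unconstrained two-timescale bound, and they concluded that constraints do not increase the sample complexity. Their later critic-actor algorithms reach $\tilde O(\epsilon^{-2})$ (Panda and Bhatnagar, 2025).

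Stationarity in $\theta$ alone does not test the constraints, since it can be achieved with a frozen multiplier. We ask how far these rates can be improved when the multiplier must also enforce the constraints.

**Table 1.** Samples needed for error $\epsilon$ and, where required, average violation $\zeta$.

| Reference | Algorithm | Samples | Violation in the criterion |
|---|---|---|---|
| Wu et al. (2020) | Two-timescale AC | $\tilde O(\epsilon^{-2.5})$ | Unconstrained |
| Chen and Zhao (2023) | Single-timescale AC | $\tilde O(\epsilon^{-2})$ | Unconstrained |
| Panda and Bhatnagar (2024) | C-AC, C-NAC | $\tilde O(\epsilon^{-2.5})$ | No |
| Panda and Bhatnagar (2025) | Constrained critic-actor | $\tilde O(\epsilon^{-2})$ | No |
| **This work** | C-AC, C-NAC | $\Theta(\epsilon^{-2}\zeta^{-1})$ | Yes |

Our contributions are as follows.

*(a)* We prove the lower bound $\mathsf S_T^2(1+\mathsf V_T)=\Omega(1)$ for general step sizes. It also covers single-timescale schedules, critic-actor algorithms, and multipliers with a fixed proportional gain.

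*(b)* For polynomial step sizes, we bound the two errors from below separately. At the exponents chosen by Panda and Bhatnagar (2024), the best-iterate error of C-AC is $\Theta(T^{-0.4})$ and the violation is $\Theta(T)$.

*(c)* We prove an upper bound that meets the lower bound along the whole trade-off curve, with no logarithmic gap.

**Notation.** We write $[x]_+=\max(x,0)$. The positive constants $C$ and $\kappa$ may change from line to line and never depend on $T$. The history up to and including the state $s_n$ is $\mathcal F_n$.

## 2 Related Work

Borkar (2005) introduced the three-timescale constrained actor-critic. Bhatnagar and Lakshmanan (2012) extended it to function approximation under average costs. The two papers of Panda and Bhatnagar are the closest to ours.

Xu et al. (2025) and Naskar and Aggarwal (2026) obtain $\tilde O(T^{-1/2})$ optimality gap and average violation with multilevel Monte Carlo algorithms. They assume a non-degenerate Fisher matrix and a small policy approximation error. Their criterion is the optimality gap, so there is no conflict with our bound on the gradient.

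It is well known that Lagrangian methods oscillate. Platt and Barr (1988) and Stooke et al. (2020) describe them as oscillators damped by the Hessian of the Lagrangian, and the latter add proportional and derivative terms. Moskovitz et al. (2023) and Ding et al. (2023) design C-MDP algorithms whose last iterate converges. Baelde (2026) studies resonance in non-stationary C-MDPs. Our example is a piecewise linear relaxation oscillator of the kind introduced by van der Pol (1926). What we add is the quantitative trade-off that it forces under general step sizes and sampling noise.

Lower bounds for stochastic gradient descent are due to Drori and Shamir (2020). Ha (2026) treats two-timescale descent-ascent in nonconvex-PŁ games, and Wu, Gu and Yang (2026) give oracle lower bounds for nonconvex-concave problems. These results do not concern cumulative violation.

Our upper bound adapts existing tools:

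- smoothness of the critic's target (Chen, Sun and Yin, 2021);
- the small-gain argument (Olshevsky and Gharesifard, 2023; Chen and Zhao, 2023);
- the Poisson equation (Benveniste et al., 1990);
- virtual-queue telescoping (Neely, 2010).

## 3 Preliminaries

### 3.1 Constrained Markov Decision Processes

States and actions are finite. A policy $\pi_\theta$, $\theta\in\mathbb R^d$, induces a transition matrix $P_\theta$ with stationary distribution $\mu_\theta$. Step $n$ produces a cost $q(n)$ and constraint costs $h_1(n),\dots,h_N(n)$, all in $[0,U_c]$. Their stationary means are $J(\theta)$ and $G_k(\theta)$.

### 3.2 The Objective and Lagrange Relaxation

The problem is to minimize $J(\theta)$ subject to $G_k(\theta)\le\alpha_k$, where $\alpha_k>0$. Its Lagrangian is
$$L(\theta,\gamma)=J(\theta)+\sum_k\gamma_k(G_k(\theta)-\alpha_k).$$
The critic approximates the corresponding differential value function $V^{\theta,\gamma}(s)$ by $v^\top f_s$.

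### 3.3 The Algorithms

Let $\Psi_n=\nabla\log\pi_{\theta_n}(a_n|s_n)$. Let $\Gamma$ project onto a compact convex set $\mathcal C$, and let $\hat\Gamma$ project onto $[0,M]^N$. Along a single trajectory, with $v_0\in\mathcal C$ and $U(0)\in[0,U_c]^N$, the updates are
$$
\begin{aligned}
\hat\gamma(n)&=\hat\Gamma\big(\gamma(n)+K_P(U(n)-\alpha)\big),&
r(n)&=q(n)+\hat\gamma(n)^\top(h(n)-\alpha),\\
\delta_n&=r(n)-L_n+v_n^\top(f_{s_{n+1}}-f_{s_n}),&
L_{n+1}&=L_n+a(n)(r(n)-L_n),\\
v_{n+1}&=\Gamma(v_n+a(n)\delta_nf_{s_n}),&
\theta_{n+1}&=\theta_n-b(n)\delta_nH_n\Psi_n,\\
U(n+1)&=U(n)+a(n)(h(n)-U(n)),&
\gamma(n+1)&=\hat\Gamma\big(\gamma(n)+c(n)(U(n)-\alpha)\big).
\end{aligned}
$$
Fix any $K\ge1$. The original algorithms have $K_P=0$. Our lower bounds allow any proportional gain $K_P\in[0,K]$.

For **C-AC**, $H_n=I$. For **C-NAC**, the Fisher estimate is $\Sigma_{n+1}=(1-a(n))\Sigma_n+a(n)\Psi_n\Psi_n^\top$, and $H_n$ is the inverse of $\Sigma_n$ after its eigenvalues are clipped to $[1/K,K]$.

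**Remark 1.** Two details differ from the printed algorithms of Panda and Bhatnagar (2024). First, we use the descent sign for the actor, as cost minimization requires. Second, they bound the eigenvalues of $\Sigma_n$ through their Assumption 5(c). That assumption requires a rank-one matrix to be positive definite, which is impossible for $d\ge2$. Clipping enforces the eigenvalue bounds directly and changes nothing when they already hold.

### 3.4 Performance Measures

Put $g_n=\nabla_\theta L(\theta_n,\gamma(n))$ and $Z_k(t)=\#\{1\le n\le t:\gamma_k(n)=M\}$. Define
$$
\mathsf S_T=\frac1{T+1}\sum_{n=0}^T\mathbb E\|g_n\|^2,\qquad
\mathsf V_T=\max_k\max_{t\le T}\ \mathbb E\Big[\sum_{n<t}(h_k(n)-\alpha_k)-U_cZ_k(t)\Big]_+ .
$$
The positive part is taken inside the expectation. Apart from a short burn-in, $\mathsf S_T$ is the quantity bounded in the proofs of Panda and Bhatnagar (2024).

The term $U_cZ_k$ excuses steps at which the multiplier is saturated. An upper bound needs some such exemption, because the assumptions below allow infeasible problems. The exemption only strengthens our lower bounds, which therefore also hold for the raw violation.

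## 4 Finite-Time Results

### 4.1 Assumptions

With expectations under the stationary law of $\pi_\theta$, let $\mathbf A_\theta=\mathbb E[f_s(f_{s'}-f_s)^\top]$ and $\mathbf b_{\theta,\gamma}=\mathbb E[(r-L(\theta,\gamma))f_s]$. The TD fixed point is $v^*(\theta,\gamma)=-\mathbf A_\theta^{-1}\mathbf b_{\theta,\gamma}$. We use the following conditions from Panda and Bhatnagar (2024), uniformly in $\theta$ and $\gamma\in[0,M]^N$.

**Assumption 1.** $\|f_s\|\le1$.

**Assumption 2.** $x^\top\mathbf A_\theta x\le-\lambda_e\|x\|^2$ for some $\lambda_e>0$, and $v^*(\theta,\gamma)\in\mathcal C$.

**Assumption 3.** $\mathbb E_{s\sim\mu_\theta}(f_s^\top v^*(\theta,\gamma)-V^{\theta,\gamma}(s))^2\le\epsilon_{\rm app}^2$.

**Assumption 4.** $d_{TV}(P_\theta^t(s,\cdot),\mu_\theta)\le C_0k_0^t$ for some $C_0$ and $k_0<1$.

**Assumption 5.** $\nabla\log\pi_\theta(a|s)$ is bounded and Lipschitz in $\theta$.

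Call deterministic nonnegative step sizes **$(\rho,n_0)$-admissible** for horizon $T$ if $a(n)\le1$ for all $n$ and
$$
c(n)\le Kb(n),\qquad b(n)\le Ka(n),\qquad a(n)\le\frac{\rho}{\log(n+2)}\qquad(n_0\le n\le T).
$$
They may depend on $T$ and need not be monotone. Restarts and frozen phases are allowed.

### 4.2 Lower Bounds

Fix $K$, $K_P$, $M$, $L_0$, $v_0$, an interval $\mathcal C\ni0$, and any $\gamma(0)\in(0,M)$. Appendix A constructs a family $\mathcal H$ of C-MDPs with two states, five actions, one constraint and $d\le2$. They satisfy Assumptions 1–5 with common constants and $\epsilon_{\rm app}=0$. They are also strictly feasible with a common margin.

Runs start from $\theta_0=0$ and $U(0)=\alpha$. Write $\mathsf S_T^*$ and $\mathsf V_T^*$ for the suprema of $\mathsf S_T$ and $\mathsf V_T$ over $\mathcal H$.

**Theorem 1.** There is $\rho>0$ such that, for every $n_0$, there is $\kappa>0$ with the following property. For every $T\ge4n_0+8$ and all $(\rho,n_0)$-admissible step sizes, C-AC satisfies
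$$(\mathsf S_T^*)^2\,(1+\mathsf V_T^*)\ge\kappa .$$
The same holds for C-NAC if $b(n)$ is non-increasing for $n\ge n_0$.

**Theorem 2.** Let $a(n)=c_a(1+n)^{-\omega}$, $b(n)=c_b(1+n)^{-\sigma}$ and $c(n)=c_c(1+n)^{-\beta}$, where $0<\omega\le\sigma<\beta\le1$, $c_a\le1$ and $K\ge c_b/c_a$. For all large $T$:

*(a)* C-AC satisfies $\displaystyle\sup_{\mathcal H}\min_{0\le n\le T}\mathbb E\|g_n\|^2\ge\kappa T^{-\min\{\sigma,\beta-\sigma\}}$.

*(b)* Both algorithms satisfy $\mathsf V_T^*\ge\kappa T^\beta$.

Since $\min\{\sigma,\beta-\sigma\}\le\beta/2$, C-AC with polynomial step sizes obeys the trade-off even under the best-iterate criterion.

**Remark 2.** The proofs also work if $L_n$ and $v_n$ use arbitrary deterministic step sizes in $[0,1]$. They therefore cover the constrained critic-actor algorithms of Panda and Bhatnagar (2025), with clipping in the natural version. Any schedule covered by Theorem 1 with $\mathsf S^*_T=\tilde O(T^{-1/2})$ has $\mathsf V_T^*=\tilde\Omega(T)$.

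### 4.3 Upper Bounds

**Theorem 3.** Let Assumptions 1–5 hold and let $K_P=0$. There is $\rho_0\in(0,1]$, independent of the step sizes, with the following property. Suppose that $a$, $b$, $c$ and $b/a$ are positive and non-increasing, that $a(n)\le1$, and that $c(n)\le b(n)\le\rho_0a(n)$ for $n\ge n_0$. Then both algorithms satisfy, for $T>n_0$,
$$
\mathsf S_T\le C\epsilon_{\rm app}^2+\frac CT\Big(n_0+\frac1{b(T)}+\sum_{n=n_0}^T\Big(a(n)+\frac{c(n)}{b(n)}\Big)\Big),\qquad
\mathsf V_T\le\frac M{c(T)}+\frac{U_c}{a(T)} .
$$

This removes the term $T^{-2(\sigma-\omega)}$ from the earlier bound and replaces $\epsilon_{\rm app}$ by $\epsilon_{\rm app}^2$. By Theorem 2(a), the term $T^{\sigma-\beta}$ cannot be removed.

### 4.4 Convergence Rate and Sample Complexity

**Corollary 1.** Let $K_P=0$.

*(a)* For $\beta\in(0,1]$ and $c_a\in(0,1]$, take $a(n)=c_a(1+n)^{-\beta/2}$, $b=\rho_0a$ and $c=b^2$. Then $\mathsf S_T=O(T^{-\beta/2}+\epsilon_{\rm app}^2)$ and $\mathsf V_T=O(T^\beta)$.

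*(b)* Fix $n_0$ and $r>0$, and let $\zeta=\epsilon^r$. Among the schedules covered by Theorem 1, the least horizon at which $\mathsf S_T^*\le\epsilon$ and $\mathsf V_T^*\le\zeta T$ can both hold is $\Theta(\epsilon^{-2}\zeta^{-1})$ as $\epsilon\to0$.

**Remark 3.** Asking for the same accuracy in the gradient norm and in the average violation means $\zeta=\sqrt\epsilon$. The complexity is then $\Theta(\epsilon^{-2.5})$, attained at $(\omega,\sigma,\beta)=(0.4,0.4,0.8)$. The earlier choice $(0.4,0.6,1)$ gives the same gradient rate, but has $\mathsf V_T^*=\Theta(T)$. If three strictly separated timescales are wanted, taking $b(n)=a(n)/\log(n+3)$ in part (a) loses only logarithmic factors.

### 4.5 Proof Sketch for Theorems 1 and 2

Let $\bar b$ be the mean actor step size. Sampling noise gives $\mathsf S_T^*\gtrsim\bar b$.

In the main example, the Lagrangian has a feasible well and an infeasible well, with an unstable equilibrium between them. We find a ring-shaped invariant region that keeps the iterates away from that equilibrium under every admissible schedule. To keep the violation below $\mathsf V_T^*$, the actor must therefore keep changing wells, or pay a constant gradient between them, within windows of length $\ell\asymp1+\mathsf V_T^*$.

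A second policy coordinate prefers a different value in each well. We scale it by $\eta\asymp(\ell\bar b)^{-1/2}$, which makes it too slow to follow these changes. Its gradient then stays of order $\eta$, even if the step sizes spike during the crossings. Thus $\mathsf S_T^*\gtrsim1/(\ell\bar b)$, and multiplying the two bounds eliminates $\bar b$.

## 5 Conclusions

For these algorithms, the costs of stationarity and feasibility multiply. Under the standard timescale order, the exponent $2.5$ can be improved only by accepting an average violation larger than the root-mean-square gradient.

The lower bound concerns this class of algorithms and is not information-theoretic. It does not cover data-dependent step sizes, growing proportional gains, or multipliers that are faster than the actor by an unbounded factor. We have not optimized the constants.

# Appendix

## A Preliminaries

### A.1 Two Elementary Facts

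If $0\le\tau_m\le\dots\le\tau_{t-1}$ and $z_m,\dots,z_t$ lie in an interval of length $R$, summation by parts gives
$$\Big|\sum_{n=m}^{t-1}\tau_n(z_{n+1}-z_n)\Big|\le\tau_{t-1}R.\tag{1}$$

The *moving average* of $(\xi_n)$ with steps $\tau_n\in[0,1]$ is defined by $e_{n_0}=0$ and $e_{n+1}=(1-\tau_n)e_n+\tau_n\xi_n$. Throughout, $\nu=10^{-3}$.

**Lemma 1.** Let $\xi_n$ be $\mathcal F_{n+1}$-measurable, with $|\xi_n|\le R$ and $\mathbb E[\xi_n|\mathcal F_n]=0$. Let $\tau_n\in[0,\rho/\log(n+2)]$ be $\mathcal F_n$-measurable. If $\rho$ is small enough in terms of $R$, then $\sup_n|e_n|\le\nu$ with probability at least $5/6$, given $\mathcal F_{n_0}$.

*Proof.* Put $\nu'=\nu/3$. For $k\ge n_0$, let $\vartheta=2\nu'\log(k+2)/(R^2\rho)$. By Hoeffding's lemma, $\exp\big(\vartheta\sum_{i=k}^{n-1}\tau_i(\pm\xi_i-\nu')\big)$ is a supermartingale in $n$. By Ville's inequality, the sum ever exceeds $\nu'$ with probability at most $(k+2)^{-2\nu'^2/(R^2\rho)}$. For small $\rho$, these probabilities total at most $1/6$ over all $k$ and both signs, and also $\tau_nR\le\nu'$.

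Suppose that no such sum exceeds $\nu'$, and that $e_n>\nu'$. Let $k$ be the least index such that $e_k,\dots,e_n$ all exceed $\nu'$. Then $e_k\le2\nu'$, and
$$e_n=e_k+\sum_{i=k}^{n-1}\tau_i(\xi_i-e_i)\le3\nu'.$$
The other sign is identical. ∎

### A.2 The Family $\mathcal H$

The states are $\pm1$, with $f_s=s$. The next state is uniform and independent of everything else. The *idle* action $(0,0)$ has probability $1/2$. Each action $(a^1,a^2)\in\{\pm1\}^2$ has probability
$$\tfrac18(1+a^1\phi_1(\theta))(1+a^2\phi_2(\theta)),$$
where $|\phi_i|\le1/2$ and $\nabla\phi_i$ is bounded and Lipschitz. Thus $\mathbb Ea^i=\phi_i/2$. Costs lie in $[0,2]$ and do not depend on the state. The threshold is $\alpha=1$.

Here $\mathbf A_\theta=-1$, $v^*=0$ and $V^{\theta,\gamma}=0$, so Assumptions 1–5 hold with $\epsilon_{\rm app}=0$. The TD error is bounded. Given $\mathcal F_n$, the variable $\delta_n-r(n)$ is independent of the action, so
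$$\mathbb E[\delta_n\Psi_n|\mathcal F_n]=\nabla_\theta L(\theta_n,\hat\gamma(n)).\tag{2}$$

**Slack instances $\mathcal N(\eta)$, $\eta\in(0,1]$.** Let $d=1$, $\varphi=\eta\theta$, $\phi_1=\frac12\cos\varphi$ and $\phi_2=\frac12\sin\varphi$. Let $h=0$ and $q=1+(a^2+\varsigma)/2$, where $\varsigma$ is a fresh fair sign. Then $\nabla_\theta L=\frac\eta8\cos\varphi$.

**Oscillating instances $\mathcal I(\eta,j)$, $\eta\in[0,1]$, $j=\pm1$.** Set
$$\iota=\tfrac16\min\{\gamma(0),M-\gamma(0)\},\qquad\gamma^*=\gamma(0)-j\iota,\qquad\Lambda=\max\{1,100K/\iota\}.$$
Choose $\lambda>0$ so small that
$$200\lambda(1+2M)\le1,\qquad6\lambda\iota\Lambda^2K^2\le\nu,\qquad8K\lambda\le\nu\iota .$$
Let $m$ be smooth, odd and nondecreasing, with $m(x)=x$ on $[-8,8]$ and $m(x)=9$ for $x\ge10$. Define
$$F(x)=x-2\max\{-1,\min\{x,1\}\},\qquad W(x,w)=\int_0^{m(x)}F(t)\,dt-\nu(\cos w+m(x)\sin w).$$
The function $F$ is odd and 1-Lipschitz, $F(x)=-x$ on $[-1,1]$, and $|W|\le24$.

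Put $x=\Lambda\theta^{(1)}$, $w=\eta\theta^{(2)}$ and $y=(\gamma-\gamma^*)/\iota$. When $\eta=0$, drop $\theta^{(2)}$, so that $d=1$ and $w=0$. Take
$$\phi_1=\frac{m(x)}{100},\qquad\phi_2=\frac{W(x,w)}{100},\qquad h=1+200\lambda a^1,\qquad q=1+200\lambda(\iota a^2-\gamma^*a^1).$$
Then $G-\alpha=\lambda m(x)$, so $x=-8$ is strictly feasible. Moreover, $L=1+\lambda\iota(W+y\,m(x))$. For $|x|\le8$,
$$\|\nabla_\theta L\|^2=(\lambda\iota)^2\Big[\Lambda^2\big(F(x)+y-\nu\sin w\big)^2+\nu^2\eta^2\big(\sin w-x\cos w\big)^2\Big].\tag{3}$$

The family $\mathcal H$ consists of all slack and oscillating instances. For C-NAC we use only those with $d=1$. Thus $H_n$ is a scalar in $[1/K,K]$ throughout the lower-bound proofs.

Let $\mathcal E_0$ be the event that the first $n_0$ actions are idle. It has probability $2^{-n_0}$. The idle action has zero score, so $\theta_n=0$ for $n\le n_0$ on $\mathcal E_0$. In an oscillating instance, also $U(n)=\alpha$ and $y_n=j$ at these times.

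## B Proof of Theorems

### B.1 Proof of Theorem 1

Let $\bar b=T^{-1}\sum_{n=n_0}^{T-1}b(n)$, with the convention $1/0=\infty$. We take $\rho$ small enough for the lemmas below. This choice does not depend on $\eta$, $n_0$ or $T$.

**Lemma 2.** We have $\mathsf S_T^*\ge\kappa\bar b$ and $\mathsf S_T^*\ge\kappa\min\{1,1/(T\bar b)\}$. If $b$ is non-increasing, then $\min_{n\le T}\mathbb E\|g_n\|^2\ge\kappa b(T)$ on $\mathcal N(1)$.

*Proof.* On $\mathcal N(\eta)$, $|\varphi_{n+1}-\varphi_n|\le C\eta^2b(n)$. Take $\eta^2=\min\{1,1/(CT\bar b)\}$. On $\mathcal E_0$ we then have $|\varphi_n|\le1$ up to time $T$, which proves the second bound.

Now take $\eta=1$, and put $\Delta=\varphi_{n+1}-\varphi_n$. The score satisfies
$$\mathbb E[\Psi_n^2|\mathcal F_n]=\frac12\sum_{i=1}^2\frac{(\phi_i')^2}{1-\phi_i^2}\ge\frac18.$$
The independent cost noise $\varsigma/2$ therefore gives $\mathbb E[\Delta^2|\mathcal F_n]\ge b(n)^2/(32K^2)$. Also $|\Delta|\le Cb(n)$, and $|\mathbb E[\Delta|\mathcal F_n]|\le Kb(n)|\cos\varphi_n|$ by (2). Taylor's theorem gives
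$$\cos^2(\varphi+\Delta)\ge\cos^2\varphi-2\Delta\sin\varphi\cos\varphi+(1-2\cos^2\varphi)\Delta^2-|\Delta|^3 .$$
Let $z_n=\mathbb E[\cos^2\varphi_n|\mathcal E_0]$, so that $z_{n_0}=1$. For a constant $C_1\ge1$ and small $\rho$, we obtain for $n\ge n_0$
$$z_{n+1}\ge(1-C_1b(n))z_n+b(n)^2/C_1,\qquad C_1b(n)\le\tfrac12 .$$
If $b$ is non-increasing, induction gives $z_n\ge b(n)/C_1^2$. Since $z_n=1$ for $n\le n_0$, this proves the last claim.

For general $b$, the inequality $1-t\le-\log t$ gives
$$\frac{b(n)^2}{C_1z_{n+1}}\le1-\frac{(1-C_1b(n))z_n}{z_{n+1}}\le\log\frac{z_{n+1}}{z_n}+2C_1b(n).$$
Sum over $n_0\le n<T$. Since $z_T\le1$, we get $\sum b(n)^2/z_{n+1}\le2C_1^2T\bar b$. Cauchy–Schwarz now gives $\sum z_{n+1}\ge T\bar b/(2C_1^2)$, which proves the first bound. ∎

We turn to $\mathcal I(\eta,j)$. Put $u_n=(U(n)-\alpha)/\lambda$ and $\hat y_n=(\hat\gamma(n)-\gamma^*)/\iota$. Define the effective steps
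$$\tilde b_n=\lambda\iota\Lambda^2H_nb(n),\qquad\tilde c_n=\lambda c(n)/\iota,\qquad\tilde d_n=\lambda\iota\nu\eta^2b(n).$$
For $n\ge n_0$, our choice of constants gives
$$8\tilde c_n\le\nu\tilde b_n,\qquad6\tilde b_n\le\nu a(n),\qquad\tilde d_n\le a(n).\tag{4}$$
By (2),
$$
\begin{aligned}
x_{n+1}&=x_n-\tilde b_n\big(\partial_xW(x_n,w_n)+\hat y_nm'(x_n)-\xi^x_n\big),\\
u_{n+1}&=(1-a(n))u_n+a(n)\big(m(x_n)+\xi_n^u\big),\\
w_{n+1}&=w_n-\tilde d_n\big(\sin w_n-m(x_n)\cos w_n-\xi_n^w\big).
\end{aligned}\tag{5}
$$
The $\xi$'s are martingale differences, bounded uniformly in $\eta$. In particular, $\xi_n^u=200a_n^1-m(x_n)$. When $\eta=0$, set $\xi^w_n=0$.

Let $e^x,e^u,e^w$ be their moving averages with steps $\tilde b_n$, $a(n)$ and $\tilde d_n$, respectively. Let $\mathcal E$ be the event that $\mathcal E_0$ occurs and all three averages stay in $[-\nu,\nu]$ up to time $T$. By Lemma 1,
$$\mathbb P(\mathcal E)\ge p:=2^{-n_0-1}.$$
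Put $X_n=x_n-e_n^x$.

**Lemma 3.** On $\mathcal E$, the following hold for $n_0\le n\le T$:

1. $|X_n+y_n|\le3$ and $|y_n|\le4$;
2. $|y_n|\ge1/2$ or $|y_n-X_n|\ge1/4$;
3. $|u_n-e_n^u-X_n|\le2\nu$.

The multipliers stay in $(0,M)$. For $n_0\le n<T$,
$$X_{n+1}=X_n-\tilde b_n(F(X_n)+y_n+\varrho_n),\quad|\varrho_n|\le4\nu,\qquad y_{n+1}=y_n+\tilde c_nu_n,\tag{6}$$
$$|X_{n+1}-X_n|\le6\tilde b_n\le\nu,\qquad|y_{n+1}-y_n|\le8\tilde c_n\le\nu\tilde b_n .\tag{7}$$

*Proof.* At time $n_0$ we have $(X,y,u)=(0,j,0)$, so items 1–3 hold. Assume them at time $n$. Then $|X_n|\le7$, $|x_n|\le8$, $|u_n-X_n|\le3\nu$ and $|u_n|\le8$.

The arguments of both projections $\hat\Gamma$ are within $(5+\nu)\iota$ of $\gamma(0)$. Both projections are therefore inactive, and $|\hat y_n-y_n|\le\nu$. Subtracting the recursion for $e^x$ from (5) gives (6), with
$$\varrho_n=F(x_n)-F(X_n)+\hat y_n-y_n-\nu\sin w_n-e_n^x .$$
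Since $|F(X_n)+y_n|\le5$, (4) gives (7).

We now check the three items at time $n+1$. The cases with opposite signs are symmetric.

*Item 1.* If $X_n+y_n\le2.5$, one step cannot take the sum above 3. Otherwise $F(X_n)+y_n>0.5$, and the sum changes by at most $-\tilde b_n(0.5-5\nu)\le0$. Likewise, if $y_n\le3.5$, one step cannot take $y$ above 4. Otherwise $X_n<-0.5$, so $u_n<0$ and $y$ does not increase.

*Item 2.* If $|y_n|\ge0.6$ or $|y_n-X_n|\ge0.3$, then (7) suffices. Otherwise $|X_n|<0.9$, so $F(X_n)=-X_n$. If $y_n-X_n\ge1/4$, this difference changes by at least $\tilde b_n(1/4-5\nu)\ge0$. If $|y_n-X_n|<1/4$, then $|y_n|\ge1/2$, say $y_n\ge1/2$. In that case $X_n>1/4$, so $u_n>0$ and $y$ does not decrease.

*Item 3.* The quantity $D_n=u_n-e_n^u-X_n$ satisfies
$$D_{n+1}=(1-a(n))D_n+a(n)e_n^x-(X_{n+1}-X_n).$$
By (4) and (7), the last two terms total at most $2\nu a(n)$ in absolute value. ∎

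Call $[-1/8,1/8]$ the *strip*. On $\mathcal E$, Lemma 3 has two consequences.

**(G1)** If $X_n$ is in the strip, item 2 gives $|y_n-X_n|\ge1/4$. Hence $|y_n|\ge1/8$, and $y_n$ has the same sign as $y_n-X_n$. By (3), $\|g_n\|^2\ge\kappa$.

**(G2)** If $|\sin w_n|\le1/50$, then $\|g_n\|^2\ge\kappa\eta^2$. In the strip, this follows from (G1). Outside it, $|x_n|\ge0.12$, so $|\sin w_n-x_n\cos w_n|\ge0.09$.

**Lemma 4.** On $\mathcal I(\eta,1)$, every interval of integers $I\subset[n_0,T)$ satisfies
$$\mathbb E\Big[\Big|\sum_{n\in I}x_n\Big|\mathbf 1_{\mathcal E}\Big]\le\frac{4\mathsf V_T^*}\lambda+200\sqrt{|I|}.$$

*Proof.* Let $Q_t=\sum_{n<t}(h(n)-\alpha)$. The cap is never reached on $\mathcal E$, so $\mathbb E\big[[Q_t]_+\mathbf 1_{\mathcal E}\big]\le\mathsf V_T^*$.

Given a path in $\mathcal E$, reverse the sign of every $a_n^1$ and run the algorithm along the resulting path on $\mathcal I(\eta,-1)$. The function $\phi_1$ is odd, $\phi_2$ is even, and
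$$r(n)=1+200\lambda\iota(a_n^2+\hat y_na_n^1).$$
By induction, $\theta_n,\Psi_n,u_n,y_n,\hat y_n$ change sign, while $\delta_n,L_n,v_n,H_n$ are unchanged. The projections $\hat\Gamma$ remain inactive, since $|y_n-j|$ and $|\hat y_n-j|$ are unchanged.

This map of paths is injective, preserves probabilities and negates $Q_t$. Hence $\mathbb E\big[[-Q_t]_+\mathbf 1_{\mathcal E}\big]\le\mathsf V_T^*$ as well.

For $I=[t,t')$, on $\mathcal E$,
$$\sum_Ix_n=(Q_{t'}-Q_t)/\lambda-\sum_I\xi_n^u .$$
The last sum has second moment at most $200^2|I|$. ∎

*Proof of Theorem 1.* Let $\ell=\lceil C_2(1+\mathsf V_T^*)\rceil$. A *window* is an interval of $\ell$ integers in $[T/2,T)$. For a sufficiently large constant $C_2$, Lemma 4 and Markov's inequality show that, for every $\eta$ and every window $I$, the event
$$\mathcal E_I=\mathcal E\cap\Big\{\Big|\ell^{-1}\sum_Ix_n\Big|\le\nu\Big\}$$
has probability at least $p/2$ on $\mathcal I(\eta,1)$. We claim that
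$$\mathsf S_T^*\ge\kappa\min\{1,1/(\ell\bar b)\}.\tag{8}$$
If $\ell>T/8$, this follows from Lemma 2. Otherwise, fix at least $T/(8\ell)$ disjoint windows.

*C-AC.* At least half of the windows satisfy $\sum_Ib(n)\le16\ell\bar b$. By (5), $|w_{n+1}-w_n|\le C_3\eta^2b(n)$ for a constant $C_3$. Choose
$$\eta^2=\min\{1,\nu/(16C_3\ell\bar b)\},$$
so that $w$ varies by at most $\nu$ on each such window. On $\mathcal E_I$ there are two cases.

- If $|\sin w_n|\le1/50$ throughout $I$, then (G2) gives $\sum_I\|g_n\|^2\ge\kappa\eta^2\ell$.
- Otherwise, $|\sin w_k|>1/50$ for some $k\in I$. For $|x|\le8$, the function $\sin w-x\cos w$ is 9-Lipschitz in $w$. Therefore
$$\Big|\ell^{-1}\sum_I(\sin w_n-x_n\cos w_n)\Big|\ge\frac1{50}-\nu-9\nu=\frac1{100}.$$
Cauchy–Schwarz and (3) again give $\sum_I\|g_n\|^2\ge\kappa\eta^2\ell$.

Taking expectations and summing over these windows proves (8).

*C-NAC.* Take $\eta=0$. Since $b$ is non-increasing and $n_0\le T/4$, we have $b(n)\le4\bar b$ on every window. On $\mathcal E_I$, some $k\in I$ has $|X_k|\le1/16$. Otherwise, (7) would force $X$ to keep one sign, and the average of $x$ would exceed $\nu$ in absolute value.

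By (7), $X$ moves by at most $C\bar b$ per step. It therefore spends at least $\min\{\ell,\kappa/\bar b\}$ steps of $I$ in the strip. Apply (G1) and sum over the windows to obtain (8).

Finally, combine (8) with $\mathsf S_T^*\ge\kappa\bar b$ from Lemma 2. Whether or not $\ell\bar b\le1$, this gives $(\mathsf S_T^*)^2\ge\kappa/\ell$. Since $\ell\le C(1+\mathsf V_T^*)$, the theorem follows. ∎

### B.2 Proof of Theorem 2

The step sizes are $(\rho,n_0)$-admissible for some $n_0$ independent of $T$.

*(a)* Lemma 2 gives the bound $\kappa T^{-\sigma}$. For the other bound, use $\mathcal I(\eta,1)$ with
$$\eta^2=\frac{c(T)}{\iota^2b(T)}\asymp T^{\sigma-\beta},$$
which is at most 1 for large $T$. The ratio $\tilde d_n/\tilde c_n$ is then nondecreasing and at most $\nu$ for $n\le T$.

We show by induction that $|w_n|\le1/50$ on $\mathcal E$. Rewrite (5) as
$$w_{n+1}=(1-\tilde d_n)w_n+\tilde d_n(u_n+\xi_n^w+\psi_n),$$
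where
$$\psi_n=(w_n-\sin w_n)+x_n(\cos w_n-1)+(x_n-u_n).$$
As long as $|w_n|\le1/50$, we have $|\psi_n|\le5w_n^2+4\nu\le6\nu$.

Now $w_n$ is the sum of the moving averages of $u$, $\xi^w$ and $\psi$ with steps $\tilde d$. By (6), the first of these equals
$$\sum_{k=n_0}^{n-1}\Big(\frac{\tilde d_k}{\tilde c_k}\prod_{i=k+1}^{n-1}(1-\tilde d_i)\Big)(y_{k+1}-y_k).$$
The weights are nondecreasing in $k$ and at most $\nu$, so (1) bounds this sum by $8\nu$ in absolute value. Hence $|w_n|\le8\nu+\nu+6\nu<1/50$, which closes the induction.

By (G2), $\|g_n\|^2\ge\kappa\eta^2$ on $\mathcal E$ for $n_0\le n\le T$. For $n<n_0$ we have $(x_n,w_n,y_n)=(0,0,1)$, and (3) gives the same bound. Since $\mathbb P(\mathcal E)\ge p$, part (a) follows.

*(b)* Use $\mathcal I(0,1)$. Let $\ell=\lfloor\kappa_1T^\beta\rfloor$ and $I=[T-3\ell,T)$. Choose the constant $\kappa_1\le1/6$ so that $\sum_I8\tilde c_n<1/4$.

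On $\mathcal E$, $y$ varies by less than $1/4$ on $I$. By (G1), it has the same sign at all visits to the strip during $I$. Suppose that this sign is positive, the other case being symmetric. Then $y_n-X_n\ge1/4$ at each visit.

By (6), every step from the strip lowers $X$ by at least $\tilde b_n/5$. A step that ends in the strip starts with $y_n-X_n\ge1/4-2\nu$, so it cannot raise $X$. By (7), no step jumps over the strip. The visits during $I$ therefore form a single, possibly empty, interval, on which $\sum\tilde b_n\le5(1/4+\nu)<2$.

On the middle third of $I$, $\sum\tilde c_n$ is bounded below and $\tilde b_n/\tilde c_n\to\infty$. For large $T$, the interval of visits cannot contain that third, so it misses one of the outer thirds. On the missed third, $x_n$ has constant sign and $|x_n|\ge1/10$.

Applying Lemma 4 to both outer thirds gives
$$p\ell/10\le8\mathsf V_T^*/\lambda+400\sqrt\ell .$$
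Thus $\mathsf V_T^*\ge\kappa T^\beta$ for large $T$. ∎

### B.3 Proof of Theorem 3

**Violation.** If $\gamma_k(n+1)<M$, the projection has not lowered the multiplier. If $\gamma_k(n+1)=M$, the multiplier has not decreased. In both cases,
$$U_k(n)-\alpha_k\le\frac{\gamma_k(n+1)-\gamma_k(n)}{c(n)}+U_c\mathbf 1\{\gamma_k(n+1)=M\}.$$
Also, $h_k(n)-U_k(n)=(U_k(n+1)-U_k(n))/a(n)$. Add these relations, sum over $n<t$, and apply (1). This proves the violation bound on every path.

**Stationarity.** From here on, sums run over $n_0\le n\le T$, and $C$ does not depend on $\rho_0$. Call a function of $\theta$ *regular* if it is bounded and has a bounded Lipschitz derivative. Sums, products and uniformly bounded inverses of regular matrices are regular. By Assumption 5, $\pi_\theta$ and $P_\theta$ are regular.

Fix a probability row vector $\mu_0$ and let $R_\theta=(I-P_\theta+\mathbf 1\mu_0)^{-1}$. By Assumption 4, $Y_\theta=\sum_{t\ge0}(P_\theta^t-\mathbf 1\mu_\theta)$ is uniformly bounded. Direct multiplication shows that
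$$R_\theta=Y_\theta+\mathbf 1(\mu_\theta-\mu_0Y_\theta),\qquad\mu_\theta=\mu_0R_\theta,\qquad(I-P_\theta)R_\theta=I-\mathbf 1\mu_\theta .$$
Hence $R_\theta$ and $\mu_\theta$ are regular. Since $\|\mathbf A_\theta^{-1}\|\le1/\lambda_e$, both $L$ and $v^*$ are affine in $\gamma$ with regular coefficients.

**Lemma 5.** Let $\chi_n=(\theta_n,\gamma(n),L_n,v_n,H_n,b(n)/a(n))$. If $\Phi(\chi,s)$ is bounded and Lipschitz in $\chi$, then
$$\Big|\sum_n\mathbb E\Big[\Phi(\chi_n,s_n)-\sum_s\mu_{\theta_n}(s)\Phi(\chi_n,s)\Big]\Big|\le C\Big(1+\sum_na(n)\Big).$$

*Proof.* The first five components of $\chi_n$ change by $O(a(n))$ per step. For $H_n$, this holds because a Lipschitz scalar function acts on symmetric matrices as a Lipschitz map in the Frobenius norm. The last component has total variation at most 1.

Put $\hat\Phi(\chi,\cdot)=R_\theta\Phi(\chi,\cdot)$, which is bounded and Lipschitz. The $n$th summand equals $\mathbb E[\hat\Phi(\chi_n,s_n)-\hat\Phi(\chi_n,s_{n+1})]$. Replacing the second $\chi_n$ by $\chi_{n+1}$ makes the sum telescope, at a total cost of at most $C(1+\sum a(n))$. ∎

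Write $L_n^*=L(\theta_n,\gamma(n))$, $A_n=L_n-L_n^*$ and $B_n=v_n-v^*(\theta_n,\gamma(n))$. These quantities and $\delta_n$ are bounded. Let $\mathbf J_n=\partial_\theta v^*(\theta_n,\gamma(n))$.

Taylor's theorem and the nonexpansiveness of $\Gamma$ give the following, where $a,b,c$ denote the steps at time $n$:
$$
\begin{aligned}
L_{n+1}^*&\le L_n^*-b\langle g_n,H_n\delta_n\Psi_n\rangle+C(b^2+c),\\
A_{n+1}^2&\le A_n^2+2aA_n(r(n)-L_n)+2bA_n\langle g_n,H_n\delta_n\Psi_n\rangle+C(a^2+c),\\
\|B_{n+1}\|^2&\le\|B_n\|^2+2a\langle B_n,\delta_nf_{s_n}\rangle+2b\langle B_n,\mathbf J_nH_n\delta_n\Psi_n\rangle+C(a^2+c).
\end{aligned}\tag{9}
$$

Freeze $\chi_n$ and draw the state from $\mu_{\theta_n}$. The mean of $r(n)-L_n$ is then $-A_n$, and the mean of $\delta_nf_{s_n}$ is $\mathbf A_{\theta_n}B_n-A_n\mathbb Ef_s$. The policy gradient theorem states that $\nabla_\theta L=\mathbb E[(r+V^{\theta,\gamma}(s'))\Psi]$. Since $\mathbb E[\Psi|s]=0$, the mean of $\delta_n\Psi_n$ is
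$$\bar g_n=g_n+\mathbb E\big[(f_{s'}^\top v_n-V^{\theta_n,\gamma(n)}(s'))\Psi\big].$$
As $s'\sim\mu_{\theta_n}$, Assumptions 1, 3 and 5 give
$$\|\bar g_n-g_n\|\le C(\|B_n\|+\epsilon_{\rm app}).\tag{10}$$

Let $\mathcal G,\bar{\mathcal G},\mathcal A,\mathcal B$ be the sums of $\mathbb E\|g_n\|^2$, $\mathbb E\|\bar g_n\|^2$, $\mathbb EA_n^2$ and $\mathbb E\|B_n\|^2$, respectively. Put
$$\mathcal R=\frac1{b(T)}+\sum_n\Big(a(n)+\frac{c(n)}{b(n)}\Big)+T\epsilon_{\rm app}^2 .$$
Divide the first line of (9) by $b$ and the other two by $a$. Sum over $n$ and take expectations. Bound the differences of successive iterates by (1), and use Lemma 5 to replace each conditional mean by its stationary mean.

Using $H_n\succeq I/K$, Assumption 2, (10) and Young's inequality, we obtain
$$\mathcal G\le C(\mathcal R+\mathcal B),\qquad\mathcal A\le C(\mathcal R+\rho_0^2\bar{\mathcal G}),\qquad\mathcal B\le C(\mathcal R+\mathcal A+\rho_0^2\bar{\mathcal G}).$$
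Inequality (10) also gives $\bar{\mathcal G}\le C(\mathcal R+\mathcal G+\mathcal B)$. Together these yield $\bar{\mathcal G}\le C(\mathcal R+\rho_0^2\bar{\mathcal G})$.

Choose $\rho_0$ so that $C\rho_0^2\le1/2$. Then $\bar{\mathcal G}\le C\mathcal R$, and hence $\mathcal G\le C\mathcal R$. The first $n_0$ gradients contribute at most $Cn_0$, which completes the proof. ∎

### B.4 Proof of Corollary 1

For part (a), each of $1/(Tb(T))$, $T^{-1}\sum a(n)$ and $T^{-1}\sum c(n)/b(n)$ is $O(T^{-\beta/2})$, because $\beta\le1$. Both $1/c(T)$ and $1/a(T)$ are $O(T^\beta)$. Theorem 3 now gives the claim.

For part (b), bounded horizons are excluded for small $\epsilon$, since $g_0\ne0$ on $\mathcal N(1)$. Theorem 1 then gives $\epsilon^2(1+\zeta T)\ge\kappa$, so $T=\Omega(\epsilon^{-2}\zeta^{-1})$.

Conversely, use part (a) with $\beta=2/(2+r)$ and with $c_a$ small enough that the schedule is admissible. The constants are uniform over $\mathcal H$, so
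$$\mathsf S_T^*=O(T^{-1/(2+r)}),\qquad\mathsf V_T^*/T=O(T^{-r/(2+r)}).$$
Both targets are met at $T=O(\epsilon^{-2-r})=O(\epsilon^{-2}\zeta^{-1})$. ∎
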